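# Certainty-Equivalent MPC with Online Learning under Large Model Mismatch: Dimension-Free Bounds and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds for model predictive control (MPC) with a fixed, inexact model require a small modeling error. This paper studies errors of arbitrary size $\delta$ in the Frobenius norm when the model is updated online. The plant is linear, the cost is quadratic, and the benchmark is the infinite-horizon optimal controller that knows the plant. Suppose that the inputs are confined to a closed convex set containing the origin, and that the plant lies in a known convex set of models, all globally cost controllable with constant $\gamma$. We prove that, without disturbances, certainty-equivalent MPC with a normalized gradient update and a horizon of order $\gamma\log(2\gamma)$ has competitive ratio at most $\frac32\exp(10\gamma\delta+8\gamma^2\delta^2)$ in every dimension. The order $\gamma^2\delta^2$ is optimal: for $\gamma$ above an absolute constant, no causal controller, even a randomized one, improves on it over this class. We then assume cost controllability only of the plant and its estimate, with unconstrained inputs and no disturbances. For fixed $\gamma$, $\delta$, and confidence level, a randomized controller attains a ratio that is linear in the number of inputs and independent of the number of states. Linear growth is unavoidable, and deterministic controllers suffer exponential growth.

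## I. Introduction

Model predictive control (MPC) computes its inputs from a model, and this model is never exact. The simplest response is certainty equivalence, which treats the estimate as if it were the plant. It is then natural to ask how much is lost relative to an oracle that knows the plant, and how accurate the estimate has to be.

Liu, Shi, and De Schutter [1] studied this question for input-constrained linear systems with errors measured in the Frobenius norm, using relaxed dynamic programming (RDP) [2]. Later work covers nonlinear systems [3], [4] and gives bounds that are uniform in the horizon [5]. Without constraints, the loss is quadratic in the error [6], [7]. All these results require a small error. The restriction is real, since a fixed-model controller can destabilize the plant for every horizon once the error is moderate (Section V). The performance of MPC that learns its model online is raised in [1] as a future direction.

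Adaptive MPC is often built on a robust design [8], which again limits the uncertainty. Köhler [9] combines certainty-equivalent MPC with least-mean-square adaptation. His results allow nonlinear dynamics and noise, with arbitrarily large uncertainty for open-loop stable plants and small uncertainty otherwise. For unconstrained single-input single-output plants in a compact convex set, Miller and Shahab [10] show that the classical projection algorithm [11] with pole placement gives exponential stability and a convolution bound. These works do not determine how the transient cost must depend on the error and the dimension.

Results on that dependence are mostly pessimistic. Controlling a completely unknown system can cost an amount exponential in the dimension [12], and a nearly matching gain bound is known for fully actuated systems [13]. Hu et al. [14] replace the dimension by the number of unstable modes, under spectral assumptions. Perdomo et al. [15] obtain dimension-free regret bounds, starting from a stabilizing controller. For a scalar adversarial problem, the minimax peak is known exactly [16].

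*Contributions:* We show that the Frobenius norm $\delta$ of the initial error governs the cost of learning.

1. If the plant lies in a known convex set of globally $\gamma$-cost controllable models, adaptive certainty-equivalent MPC has a dimension-free competitive ratio $\exp(O(\gamma\delta+\gamma^2\delta^2))$, up to a horizon factor that tends to one (Theorem 1). The error may be arbitrarily large, and convex input constraints are allowed.
2. For $\gamma$ above an absolute constant, the order $\gamma^2\delta^2$ cannot be improved over this class by any causal controller (Theorem 2). Deliberate probing and dual control therefore cannot lower it.
3. If only the plant and its estimate are cost controllable and the $m$ inputs are unconstrained, a randomized controller attains the ratio $m\exp(\mathrm{poly}(\gamma,\delta,1/p))$ with probability $1-p$ (Theorem 3). The factor $m$ is necessary (Proposition 3).

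These three results concern plants without disturbances. Corollary 1 adds disturbances to the first setting.

Section II gives preliminaries, and Section III formulates the problem. Section IV contains the analysis, and Section V gives an example. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $|x|$ for the norm of a vector, and $\|M\|$ and $\|M\|_{\mathrm F}$ for the operator and Frobenius norms. For a sequence, $\|z\|=(\sum_t|z_t|^2)^{1/2}$. The delay operator $Z$ is given by $(Zf)_0=0$ and $(Zf)_{t+1}=f_t$. The constants $c_0$, $C_0$, $C_1$ and those hidden in $O(\cdot)$ are absolute.

### B. System Description & Definitions

Consider the plant

$$x_{t+1}=Ax_t+Bu_t=\Theta z_t,\qquad \Theta=[A\ \ B],\quad z_t=(x_t,u_t),\tag{1}$$

with measured state $x_t\in\mathbb R^n$ and input $u_t\in\mathcal U\subseteq\mathbb R^m$. The set $\mathcal U$ is closed and convex and contains the origin.

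The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. We use $Q^{1/2}x$ and $R^{1/2}u$ as coordinates, so the stage cost becomes $|z|^2$. An estimate $\widehat\Theta$ is given, and in these coordinates

$$\|\Theta-\widehat\Theta\|_{\mathrm F}\le\delta .$$

In terms of the radii $\delta_A,\delta_B$ of [1], one may take $\delta^2=\overline\sigma_Q(\delta_A^2/\underline\sigma_Q+\delta_B^2/\underline\sigma_R)$, where $\overline\sigma$ and $\underline\sigma$ denote extreme eigenvalues.

For a model $\Theta'$, let $V_\infty(x;\Theta')$ be the infimum of $\sum_{t\ge0}|z_t|^2$ over its admissible trajectories from $x$.

**Definition 1.** A model $\Theta'$ is *$\gamma$-cost controllable*, where $\gamma\ge1$, if $V_\infty(x;\Theta')\le\gamma|x|^2$ for all $x\in\mathbb R^n$.

This is the standard hypothesis of RDP [2], [5]. We use it in two alternative ways.

**Assumption 1.** A known closed convex set $\mathcal S$ contains $\Theta$ and $\widehat\Theta$. Every model in $\mathcal S$ is $\gamma$-cost controllable, and $\gamma$ is known.

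For $\mathcal U=\mathbb R^m$, Assumption 1 holds with some $\gamma$ for every compact convex set of stabilizable models. For arbitrary $\mathcal U$, it holds for every compact convex set of Schur stable models. No common Lyapunov function or common stabilizing gain is required. Unstable plants with bounded inputs are discussed in Remark 1.

**Assumption 2.** We have $\mathcal U=\mathbb R^m$, the models $\Theta$ and $\widehat\Theta$ are $\gamma$-cost controllable, and $\gamma$ and $\delta$ are known.

Assumption 2 is a quantitative form of the stabilizability assumption in [1]. It permits unstabilizable models in the uncertainty ball.

## III. Problem Formulation

For a model $\Theta'$ and a horizon $N$, consider the problem without terminal ingredients

$$V_N(x;\Theta')=\min\Big\{\sum_{k=0}^N|z_k|^2:\ x_0=x,\ x_{k+1}=\Theta'z_k,\ u_k\in\mathcal U\Big\}.\tag{2}$$

The minimizer is unique, and $\mu_N(x;\Theta')$ denotes its first input. We have $|x|^2\le V_N\le V_\infty$, and we write $v_N=\sqrt{V_N}$.

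Under Assumption 1, the *adaptive MPC controller* starts from $\Theta_0=\widehat\Theta$ and applies

$$u_t=\mu_N(x_t;\Theta_t),\qquad \Theta_{t+1}=\Pi_{\mathcal S}\Big(\Theta_t+\frac1{2\gamma}\frac{e_tz_t^\top}{|z_t|^2}\Big),\qquad e_t=x_{t+1}-\Theta_tz_t.\tag{3}$$

Here $\Pi_{\mathcal S}$ is the Frobenius projection onto $\mathcal S$, and the update is skipped if $z_t=0$. This is the projection algorithm [10], [11] with step size $1/(2\gamma)$. It does not use $\delta$ and does not probe the plant.

More generally, a *causal controller* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed. It may use all prior information, but not $\Theta$. Its cost on the true plant is $J_\infty=\sum_{t\ge0}|z_t|^2$, and its competitive ratio is $J_\infty/V_\infty(x_0;\Theta)$.

We have three objectives: (i) to bound this ratio for (3), (ii) to decide whether another controller can do substantially better, and (iii) to determine what remains possible under Assumption 2.

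## IV. Theoretical Analysis

### A. Evaluation of the MPC Value Function

Define

$$\eta_N=\gamma^2e^{-N/\gamma}.$$

**Proposition 1.** Let $\Theta'$ be $\gamma$-cost controllable, let $\Theta''$ be any model, and let $N\ge1$. For all $x,y$, and with $z=(x,\mu_N(x;\Theta'))$,

$$|v_N(x;\Theta')-v_N(y;\Theta')|\le\sqrt\gamma\,|x-y|,\tag{4}$$

$$v_N(x;\Theta')\le\big(1+2\gamma\|\Theta'-\Theta''\|\big)\,v_N(x;\Theta''),\tag{5}$$

$$V_N(\Theta'z;\Theta')\le V_N(x;\Theta')-(1-\eta_N)|z|^2.\tag{6}$$

The proof is in Appendix A. Inequality (6) is the usual RDP inequality. The constants in (4) and (5) do not depend on the horizon, the dimension, or the constraint set, and no constraint qualification is needed.

### B. Closed-Loop Stability and Performance Analysis

Let Assumption 1 hold, and take $N\ge\gamma\log(3\gamma^2)$, so that $\alpha:=1-\eta_N\ge2/3$. Along (3), write $v_t=v_N(x_t;\Theta_t)$, and put $\varepsilon_t=|e_t|/|z_t|$ if $z_t\neq0$. Note that $|z_t|\le v_t\le\sqrt\gamma|x_t|$.

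**Proposition 2.** Whatever the successor state $x_{t+1}$ is, we have $v_{t+1}\le v_t+2\sqrt\gamma|e_t|$. If $z_t\neq0$, then for every $\theta\in(0,\alpha)$,

$$v_{t+1}^2\le\Big(1+\frac{4\gamma\varepsilon_t^2}{\theta}\Big)\big(v_t^2-(\alpha-\theta)|z_t|^2\big).\tag{7}$$

*Proof.* If $z_t=0$, then $v_{t+1}\le\sqrt\gamma|e_t|$. Otherwise, let $\hat v=v_N(\Theta_tz_t;\Theta_t)$. By (6), $\hat v^2\le v_t^2-\alpha|z_t|^2$.

The projection is nonexpansive, so $\|\Theta_{t+1}-\Theta_t\|\le\varepsilon_t/(2\gamma)$. Applying (4) and then (5) gives

$$v_{t+1}\le v_N(\Theta_tz_t;\Theta_{t+1})+\sqrt\gamma|e_t|\le(1+\varepsilon_t)\hat v+\sqrt\gamma|e_t|\le\hat v+2\sqrt\gamma\,\varepsilon_t|z_t|.$$

The last step uses $\hat v\le\sqrt\gamma|z_t|$. This proves the first claim. By the Cauchy–Schwarz inequality, the square of the right-hand side is at most $(1+4\gamma\varepsilon_t^2/\theta)(\hat v^2+\theta|z_t|^2)$, which gives (7). ∎

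The step size in (3) is chosen so that changing the model perturbs the value function no more than the prediction error does.

**Theorem 1.** Let Assumption 1 hold, and let $N\ge\gamma\log(3\gamma^2)$. For every $\delta\ge\|\Theta-\widehat\Theta\|_{\mathrm F}$ and every $x_0$, the closed loop (1), (3) satisfies

$$J_\infty\le\frac{\exp(10\gamma\delta+8\gamma^2\delta^2)}{1-\eta_N}\,V_\infty(x_0;\Theta),\tag{8}$$

$$|z_t|^2\le v_t^2\le\gamma\exp\Big(16\gamma^2\delta^2-\frac{t}{3\gamma}\Big)|x_0|^2.\tag{9}$$

*Proof.* By continuity we may assume $\delta>0$. If $z_t=0$, the trajectory stays at zero, and (7) holds with $\varepsilon_t=0$.

Let $\kappa=1/(2\gamma)$ and $d_t=\|\Theta_t-\Theta\|_{\mathrm F}^2$. Since $\Theta\in\mathcal S$ and $e_t=(\Theta-\Theta_t)z_t$, expanding the square in (3) gives $d_{t+1}\le d_t-\kappa(2-\kappa)\varepsilon_t^2$. As $\kappa\le1/2$, it follows that

$$\sum_t4\gamma\varepsilon_t^2\le\tfrac{16}3\gamma^2\delta^2=:\alpha s^2,\qquad s^2\le8\gamma^2\delta^2.\tag{10}$$

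Put $E_t=v_t^2+(\alpha-\theta)\sum_{j<t}|z_j|^2$. By (7), $E_{t+1}\le(1+4\gamma\varepsilon_t^2/\theta)E_t$. Hence

$$(\alpha-\theta)J_\infty\le e^{\alpha s^2/\theta}v_0^2 .$$

Choosing $\theta=\alpha s/(1+s)$ yields $J_\infty\le\alpha^{-1}(1+s)e^{s+s^2}v_0^2$. By (5), $v_0^2\le(1+2\gamma\delta)^2V_\infty(x_0;\Theta)$. Since $s\le3\gamma\delta$, we obtain (8).

For (9), take $\theta=\alpha/2$ in (7) and use $|z_t|^2\ge v_t^2/\gamma$ to get

$$v_{t+1}^2\le\exp\Big(12\gamma\varepsilon_t^2-\frac1{3\gamma}\Big)v_t^2.\tag{11}$$

Multiplying these inequalities and using (10) completes the proof. ∎

The bound (8) is finite for every $\delta$, and it reduces to the nominal RDP bound at $\delta=0$. The required horizon does not depend on $\delta$, and a longer horizon only improves the bound.

The same controller tolerates disturbances and unmodeled dynamics.

**Corollary 1.** In Theorem 1, replace (1) by $x_{t+1}=\Theta z_t+w_t$, and suppose that $\mathcal S$ has Frobenius diameter at most $D$. Let $\mathcal L$ be the set of times $j$ with $|w_j|>|z_j|/(12\gamma)$. Then

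$$|z_t|\le e^{12\gamma^2D^2}\max\Big\{\sqrt\gamma\,e^{-\frac t{12\gamma}}|x_0|,\ \ 14\gamma^{3/2}(1+2D)\max_{j\in\mathcal L,\,j<t}e^{-\frac{t-1-j}{12\gamma}}|w_j|\Big\},$$

where an empty maximum is zero.

The proof is in Appendix A. Unmodeled terms of relative size at most $1/(12\gamma)$ thus preserve exponential stability.

**Remark 1 (Bounded inputs and unstable plants).** In this case Assumption 1 cannot hold globally, and our guarantee is only regional. Suppose that $\mathcal U$ coincides, within the ball of radius $\bar u$, with a closed convex set $\mathcal U'$ for which Assumption 1 holds. For example, take $\mathcal U'=\mathbb R^m$ when the origin is interior to $\mathcal U$.

If $\sqrt\gamma\,e^{8\gamma^2\delta^2}|x_0|<\bar u$, then by (9) every plan computed with $\mathcal U'$ costs less than $\bar u^2$. So does the oracle's plan. Plans of such cost are admissible for $\mathcal U$ exactly when they are admissible for $\mathcal U'$. The two closed loops and the two oracle costs therefore coincide, and (8) and (9) hold for $\mathcal U$.

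### C. A Matching Lower Bound

**Theorem 2.** There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. For all $\gamma\ge C_0$ and $\delta>0$, there exist dimensions $n,m$, an estimate $\widehat\Theta$, a state $x_0\ne0$, and a compact convex set $\mathcal S\ni\widehat\Theta$ such that, with $\mathcal U=\mathbb R^m$:

1. every model in $\mathcal S$ is $\gamma$-cost controllable and within Frobenius distance $\delta$ of $\widehat\Theta$;
2. for every causal controller there is a plant $\Theta\in\mathcal S$ for which, with probability at least $4/5$,

$$J_\infty\ge c_0\exp(c_0\gamma^2\delta^2)\,V_\infty(x_0;\Theta).$$

We outline the proof here and give it in full in Appendix B.

**Step 1):** We build slowly unstable modes that are actuated through a delay of order $\gamma$, with an unknown gain matrix $I+W$.

**Step 2):** We let $W$ encode a hidden chain of side effects, so that correcting one mode excites the next. Each link has size of order $1/\gamma$ in $\Theta$, so the Frobenius budget allows order $\gamma^2\delta^2$ links.

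**Step 3):** We show that a controller discovers at most one link per delay period, while the state grows by a constant factor in each period. Further unknown entries of $A$ act as masking noise and defeat random probing.

Let $\mathcal R(\gamma,\delta)$ be the minimax expected competitive ratio. That is, take the supremum over plants and initial states, then the infimum over causal controllers, and then the supremum over all dimensions, sets $\mathcal U$, and sets $\mathcal S$ that satisfy Assumption 1 and lie within distance $\delta$ of $\widehat\Theta$. Theorems 1 and 2 give the following.

**Corollary 2.** For $\gamma\ge C_0$ and $\delta>0$,

$$\tfrac45c_0\exp(c_0\gamma^2\delta^2)\le\mathcal R(\gamma,\delta)\le\exp(10\gamma\delta+8\gamma^2\delta^2).$$

Thus $\log\mathcal R(\gamma,\delta)$ is of exact order $\gamma^2\delta^2$ as $\gamma\delta\to\infty$, and (3) attains this order.

**Remark 2 (Choice of norm).** In the construction, $\|\Theta-\widehat\Theta\|=O(1/\gamma)$ however large $\delta$ is. No dimension-free analogue of (8) can therefore hold with the spectral norm in place of the Frobenius norm.

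### D. Performance without a Convex Model Set

Under Assumption 2, the update (3) may reach an unstabilizable model. This obstacle affects every controller.

**Proposition 3.** Let $n=1$, $\gamma=5$, $\delta=2$, and $x_0=1$. For each $m$ there is an estimate $\widehat\Theta$ for which the following statements hold.

1. Every deterministic causal controller has ratio at least $4^{m-1}/5$ on some plant satisfying Assumption 2.
2. Every randomized causal controller has ratio at least $m/50$, with probability at least $4/5$, on some plant satisfying Assumption 2.

The proof is in Appendix D. The next theorem shows that the linear rate is attainable for all $\gamma$ and $\delta$ and in every state dimension.

**Theorem 3.** Let Assumption 2 hold, and let $p\in(0,1)$. There is a randomized causal controller, depending only on $\widehat\Theta,\gamma,\delta,p$, such that with probability at least $1-p$ the plant (1) satisfies

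$$J_\infty\le m\,\exp\Big(\big(2\gamma(1+\delta)/p\big)^{C_1}\Big)\,V_\infty(x_0;\Theta)\qquad\text{for all }x_0 .$$

The proof is in Appendix C and has three steps.

**Step 1):** We apply the optimal feedback of the estimated model. In suitable coordinates, the plant becomes a known strict contraction plus a term of bounded Frobenius norm.

**Step 2):** We drive the $m$ inputs through a random matrix with $k$ columns. The Frobenius bound ensures that stabilizability survives for a value of $k$ independent of $n$ and $m$.

**Step 3):** We record $k$ short impulse responses and run shrinking-horizon MPC on their span. The rest of the plant is never identified.

## V. Illustrative Example

Consider $x_{t+1}=ax_t+bu_t$ with known $b\in(0,1/2]$, unknown $a\in[1,1+b]$, estimate $\hat a=1$, and $\mathcal U=\mathbb R$. On each of these models, the feedback $u=-2x$ costs at most $(5/b)x^2$. Assumption 1 therefore holds with $\gamma=5/b$, and $\delta=b$.

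The Riccati solution $P$ of the estimated model satisfies $b^2P^2=1+b^2P$, so $P>1/b$. The finite-horizon Riccati iterates increase to $P$. Hence the fixed-model MPC law $u=-K_Nx$ satisfies

$$bK_N\le\frac{b^2P}{1+b^2P}=\frac1P<b\qquad\text{for every }N.$$

For $a=1+b$, the closed-loop pole $a-bK_N$ exceeds one. Fixed-model MPC thus has infinite cost for every horizon, already at $\gamma\delta=5$.

By Theorem 1, the controller (3) with $N\ge\gamma\log(3\gamma^2)$ stabilizes all these plants, with a ratio bounded independently of $b$. The numerical constants in (8) are conservative here. Theorem 2 concerns the order of the exponent over the whole class, not its value on each plant.

## VI. Conclusions

For known convex sets of globally cost controllable linear models, a gradient update removes the small-error condition from the analysis of certainty-equivalent MPC. The resulting competitive ratio is dimension-free, and its exponent has the best possible order for large mismatch. Without such a set, and with unconstrained inputs and no disturbances, the additional dependence on dimension is linear in the number of inputs, provided that the controller randomizes.

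We have not determined the best constant in the exponent of (8) or the best dependence on $\gamma$ and $\delta$ in Theorem 3. Extending Theorem 3 to disturbances and input constraints also remains open.

## Appendix

### A. Proofs of Proposition 1 and Corollary 1

We use the following fact. A finite convex function $f$ with $f(w)\le L|w|$ everywhere is $L$-Lipschitz. Indeed, a subgradient $g$ at $w$ satisfies $f(w)+s\,g^\top h\le L|w+sh|$, and letting $s\to\infty$ gives $|g|\le L$.

Fix a $\gamma$-cost controllable model $\Theta'$, and omit it from the notation. For $w=(w_0,\dots,w_N)$, define

$$\varphi(w)=\min\{\|z\|:\ x_0=w_0,\ x_{k+1}=\Theta'z_k+w_{k+1},\ u_k\in\mathcal U\}.$$

This function is convex, being a partial minimization of a norm over a convex set. In particular, $v_N(x)=\varphi(x,0,\dots,0)$ is convex and at most $\sqrt\gamma|x|$. This proves (4) for every horizon, including $N=0$.

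**Lemma 1.** We have $\varphi(w)\le2\gamma\|w\|$. If $\mathcal U=\mathbb R^m$, this also holds on the infinite horizon for $w\in\ell^2$.

*Proof.* Apply $u_k=\mu_{N-k}(x_k)$, and put $\hat x_0=0$ and $\hat x_{k+1}=\Theta'z_k$. With $V_{-1}=0$, the Bellman equation reads $|z_k|^2=V_{N-k}(x_k)-V_{N-k-1}(\hat x_{k+1})$. Summing, and using $a^2-b^2\le2a(a-b)$ together with (4), gives

$$\|z\|^2=\sum_k\big(V_{N-k}(x_k)-V_{N-k}(\hat x_k)\big)\le2\gamma\sum_k|x_k||w_k|\le2\gamma\|z\|\|w\|.$$

On the infinite horizon, use the LQR law and its quadratic value function, and apply the same estimate to partial sums. ∎

*Proof of (5).* By Lemma 1, $\varphi$ is $2\gamma$-Lipschitz. The optimal plan $z''$ of $\Theta''$ from $x$ is a trajectory of $\Theta'$ with $w_0=x$ and $w_{k+1}=(\Theta''-\Theta')z''_k$. Therefore

$$v_N(x;\Theta')\le\varphi(w)+2\gamma\|\Theta''-\Theta'\|\|z''\|\le\big(1+2\gamma\|\Theta''-\Theta'\|\big)\|z''\|.\qquad∎$$

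*Proof of (6).* Along the optimal plan,

$$V_{N-k-1}(x_{k+1})=V_{N-k}(x_k)-|z_k|^2\le(1-1/\gamma)V_{N-k}(x_k).$$

Hence $|x_N|^2\le\gamma e^{-N/\gamma}|x|^2$. Shift the plan by one step, and replace its last stage by the optimal plan of horizon one from $x_N$. This gives $V_N(x_1)\le V_N(x)-|z_0|^2+\gamma|x_N|^2$, which implies (6). ∎

*Proof of Corollary 1.* Now $(\Theta-\Theta_t)z_t=e_t-w_t$. For $z_t\neq0$, expanding the square and using $\kappa\le1/2$ and $2w_t^\top e_t\le|e_t|^2/2+2|w_t|^2$ gives

$$\varepsilon_t^2\le2\gamma(d_t-d_{t+1})+2|w_t|^2/|z_t|^2 .$$

For $t\notin\mathcal L$, inequality (11) then yields

$$v_{t+1}^2\le\exp\Big(24\gamma^2(d_t-d_{t+1})-\frac1{6\gamma}\Big)v_t^2 .$$

This is trivially true if $z_t=0$ and $t\notin\mathcal L$. For $j\in\mathcal L$, Proposition 2 gives

$$v_{j+1}\le\sqrt\gamma\big((1+2D)|z_j|+2|w_j|\big)\le14\gamma^{3/2}(1+2D)|w_j|.$$

Multiply the former inequalities over the steps following the last element of $\mathcal L$ before $t$, or from time zero if there is none. Since $0\le d_j\le D^2$, the claim follows. ∎

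### B. Proof of Theorem 2

The hidden chain is modeled on oracle lower bounds in optimization [17], [18].

**1) The models.** Fix integers $\tau,k\ge1$, and put $T=k\tau$ and $\lambda=4^{1/\tau}$. The state consists of a delay line $d^1,\dots,d^{2\tau}\in\mathbb R^m$, a vector $y\in\mathbb R^m$, and a clock $r\in\mathbb R^T$. The dynamics are

$$d^1_{t+1}=u_t,\qquad d^{j+1}_{t+1}=d^j_t,\qquad r_{t+1}=\tfrac12\Sigma r_t,$$

$$y_{t+1}=\lambda y_t+\frac{(I+W)s_t+Er_t}{\tau},\qquad s_t=\frac1{\sqrt\tau}\sum_{j=\tau+1}^{2\tau}d^j_t,$$

where $\Sigma$ is the nilpotent forward shift. Let $\mathcal S$ consist of the models with

$$\|W\|\le\tfrac12,\qquad\|W\|_{\mathrm F}\le\tfrac12\sqrt k,\qquad\|E\|_{\mathrm F}\le\tfrac12,$$

and let $\widehat\Theta$ correspond to $W=0$ and $E=0$. The set $\mathcal S$ is compact and convex. It lies within Frobenius distance $\sqrt k/\tau$ and spectral distance $1/\tau$ of $\widehat\Theta$.

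**2) Cost controllability.** From any state $x$, apply a constant input $\bar u$ for $\tau$ steps and zero afterwards. Choose $\bar u$ so that

$$y_0+\frac1\tau\sum_{t\ge0}\lambda^{-1-t}\big((I+W)s_t+Er_t\big)=0.\tag{12}$$

Each of the $\tau$ inputs contributes to $s_t$ during $\tau$ steps, all before time $3\tau$. The coefficient of $\bar u$ in (12) is therefore $\beta(I+W)$, with $\beta\ge\sqrt\tau\lambda^{-3\tau}=\sqrt\tau/64$. The remaining terms have norm at most $5|x|$. Since $\|(I+W)^{-1}\|\le2$, we get $|\bar u|\le640|x|/\sqrt\tau$.

By (12),

$$y_t=-\frac1\tau\sum_{j\ge t}\lambda^{t-1-j}\big((I+W)s_j+Er_j\big).$$

The whole state is thus $O(|x|)$ for $t<3\tau$ and $O(2^{-t}|x|)$ afterwards. Hence every model in $\mathcal S$ is $C_0\tau$-cost controllable, for an absolute constant $C_0\ge1$.

**3) A random plant.** Split the $m$ coordinates into blocks $0,\dots,k$ of sizes $m_0=1,m_1,\dots,m_k$. Choose $j_i$ uniformly and independently in block $i$. With $\mathbf e_j$ denoting standard basis vectors, set

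$$W=\frac12\sum_{i=0}^{k-1}\mathbf e_{j_{i+1}}\mathbf e_{j_i}^\top .$$

The initial state has an empty delay line, $y_0=\mathbf e_{j_0}$, and $r_0=\mathbf e_1$. Then $r_t=2^{-t}\mathbf e_{t+1}$ for $t<T$.

Choose the columns of $E$, independently of the $j_i$, so that the vectors $\zeta_t=Er_t$, $t<T$, are independent centered Gaussians. Their coordinates are independent and have variance $\nu^2/m_i$ in block $i$.

Put $\epsilon=2^{-k}/6$. Since $\mathbb E\|E\|_{\mathrm F}^2\le4^T(k+1)\nu^2$, we can fix $\nu>0$ such that $\|E\|_{\mathrm F}\le\epsilon$ with probability at least $0.95$. On this event the plant belongs to $\mathcal S$.

**4) The last link stays hidden.** Let $K=\tau4^{k-4}$. Modify the controller so that it applies zero whenever it would apply an input with $|u_t|^2>K$. If this ever happens, the original controller has cost above $K$. Otherwise the two trajectories agree. It therefore suffices to treat the modified controller, for which $|s_t|^2\le\tau K$.

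The controller's information consists of its seed and the past values of $o_t=Ws_t+\zeta_t$. We compare the true process with a reference process in which the $i$th summand of $W$ is present only for $t\ge i\tau$.

In the reference process, the observations before time $(i-1)\tau$ do not involve $j_i$. The vector $s_t$ depends only on inputs up to time $t-\tau-1$. Thus $s_t$ is independent of $j_i$ for $t<i\tau$, and

$$\mathbb E_{\rm ref}\,s_t[j_i]^2\le\tau K/m_i\qquad(t<i\tau,\ 1\le i\le k).\tag{13}$$

Consider the joint laws of the seed, the indices $j_i$, and $o_0,\dots,o_{T-1}$. Given the seed, the indices, and the past, $o_t$ is Gaussian with the same covariance under both laws. The chain rule for relative entropy and (13) give

$$\mathrm{KL}(\mathbb P_{\rm ref}\,\|\,\mathbb P)=\sum_{i=1}^{k-1}\sum_{t<i\tau}\frac{m_{i+1}\,\mathbb E_{\rm ref}\,s_t[j_i]^2}{8\nu^2}\le\frac{T\tau K}{8\nu^2}\sum_{i=1}^{k-1}\frac{m_{i+1}}{m_i}.$$

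First choose $m_k\ge20T\tau K/\epsilon^2$. By (13) and Markov's inequality, $\max_{t<T}|s_t[j_k]|\le\epsilon$ with reference probability at least $0.95$.

Next choose $m_{k-1},\dots,m_1$ successively so large that Pinsker's inequality bounds the total variation distance by $0.05$. These choices depend only on $k$ and $\tau$. With true probability at least $0.85$, we then have both

$$\|E\|_{\mathrm F}\le\epsilon\qquad\text{and}\qquad\max_{t<T}|s_t[j_k]|\le\epsilon.\tag{14}$$

**5) Growth of the state.** Let $q=\sum_{i=0}^k(-\frac12)^{k-i}\mathbf e_{j_i}$. Then $|q|\le2$ and $q^\top(I+W)=\mathbf e_{j_k}^\top$. For $t\le T$,

$$\lambda^{-t}q^\top y_t=(-\tfrac12)^k+\frac1\tau\sum_{l<t}\lambda^{-1-l}\big(s_l[j_k]+q^\top\zeta_l\big).$$

Since $\tau(\lambda-1)\ge\log4>1$, on the event (14) the last term is at most $3\epsilon=2^{-k-1}$ in absolute value. Hence $|y_t|\ge\lambda^t2^{-k-2}$. In particular, $|y_t|\ge2^{k-4}$ for $T-\tau<t\le T$, and so $J_\infty\ge K$.

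On the other hand, $V_\infty(x_0;\Theta)\le2C_0\tau$. By averaging, some fixed plant in $\mathcal S$ has ratio at least $4^{k-4}/(2C_0)$ with probability at least $0.85$ over the seed.

Finally, take $\tau=\lfloor\gamma/C_0\rfloor$ and $k=\lfloor\tau^2\delta^2\rfloor\ge\gamma^2\delta^2/(4C_0^2)-1$. If $k\ge1$, the theorem follows with $c_0=\min\{4^{-5}/(2C_0),\,1/(4C_0^2)\}$. If $k=0$, the asserted ratio is at most one, and any singleton set consisting of a $\gamma$-cost controllable model suffices. ∎

### C. Proof of Theorem 3

For a system $\chi_{t+1}=\mathcal A\chi_t+\mathcal Bc_t$ on a Hilbert space, define the operator

$$\mathcal M(\mathcal A,\mathcal B)=[\,I-Z\mathcal A\ \ -Z\mathcal B\,]$$

on square-summable sequences. If it has a right inverse of norm at most $\Gamma$, then the system is $\Gamma^2$-cost controllable. To see this, apply the right inverse to $(\chi_0,0,0,\dots)$.

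We first treat systems with few inputs. The use of large test impulses is borrowed from [12]. The idea of learning only reachable directions is related to [20].

**Lemma 2.** Let $\Gamma\ge2$, and let the input dimension be $k$. Suppose that $\|\mathcal A\|,\|\mathcal B\|\le\Gamma$ and that $\mathcal M(\mathcal A,\mathcal B)$ has a right inverse of norm at most $\Gamma/2$. A deterministic controller that knows only $\Gamma$ and $k$ achieves

$$\|\chi\|^2+\|c\|^2\le\exp\big((k\Gamma)^{O(1)}\big)|\chi_0|^2 .$$

*Proof.* Assume $\chi_0\ne0$. Put $\varrho=(1-\Gamma^{-2})^{1/2}$. Choose an integer $T\ge1$ with $T=O(\Gamma^2\log\Gamma)$ and $2\Gamma^3T\varrho^{T-1}\le1/4$. Let $\epsilon=1/(24\Gamma^6T^3)$.

*Exploration.* Use $k$ windows of length $T$. If window $j$ starts at the state $\chi$, apply the impulse $s_j\mathbf e_j$ followed by zeros, where

$$s_j=\sqrt k\,\Gamma\epsilon^{-1}\max\{|\chi|,|\chi_0|\}.$$

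This reveals $\mathcal A^ig_j$ for $0\le i<T$, where $g_j=\mathcal B\mathbf e_j+\mathcal A\chi/s_j$. The operator $\widetilde{\mathcal B}=[g_1\ \cdots\ g_k]$ satisfies $\|\widetilde{\mathcal B}-\mathcal B\|\le\epsilon$. By a Neumann series, $\mathcal M(\mathcal A,\widetilde{\mathcal B})$ has a right inverse of norm at most $\Gamma$.

Each window multiplies $\max\{|\chi|,|\chi_0|\}$ by at most $\Gamma^T(1+\sqrt k\,\Gamma/\epsilon)$. The exploration cost and the squared norm of the final state are therefore at most $\exp((k\Gamma)^{O(1)})|\chi_0|^2$.

*Regulation.* Let $\mathcal X_t=\operatorname{span}\{\mathcal A^ig_j:i<t,\ j\le k\}$, with $\mathcal X_0=\{0\}$, and let $\Pi_t$ be the orthogonal projection onto $\mathcal X_t$. Let $\widetilde V_l$ be the horizon-$l$ value function of $(\mathcal A,\widetilde{\mathcal B})$. Its square root is a norm bounded by $\Gamma|\cdot|$.

As in the proof of (6), the optimal plan of horizon $l$ from $\chi$ ends at a state of norm at most $\Gamma\varrho^l|\chi|$. That state differs from $\mathcal A^l\chi$ by an element of $\mathcal X_l$. Hence

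$$|(I-\Pi_l)\mathcal A^l\chi|\le\Gamma\varrho^l|\chi|\qquad\text{for all }\chi.\tag{15}$$

We now work in blocks of length $T$ and reset the time index to zero at the start of each block. Write $\chi_t=r_t+q_t$ with $r_t=\Pi_t\chi_t$. At time $t<T$, apply the first input $c_t$ of the optimal plan of horizon $T-t$ for $(\mathcal A,\widetilde{\mathcal B})$ from $r_t$. Every candidate plan stays in $\mathcal X_T$, and $\mathcal A$ is known on $\mathcal X_{T-1}$. The recorded data therefore determine this input.

Put $\omega_t=\widetilde V_{T-t}(r_t)^{1/2}$, $\Omega=\max_{t\le T}\omega_t$, and $w_t=(\mathcal B-\widetilde{\mathcal B})c_t$. Then $|w_t|\le\epsilon\Omega$. Modulo $\mathcal X_t$, the state $\chi_t$ equals $\mathcal A^t\chi_0+\sum_{l<t}\mathcal A^{t-1-l}w_l$. By (15),

$$|q_t|\le\Gamma\varrho^t|\chi_0|+\Gamma T\epsilon\Omega.$$

Moreover,

$$r_{t+1}=\mathcal Ar_t+\widetilde{\mathcal B}c_t+\Pi_{t+1}(\mathcal Aq_t+w_t).$$

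The Bellman equation gives $\omega_{t+1}\le\varrho\omega_t+\Gamma(\Gamma|q_t|+\epsilon\Omega)$. Since $\omega_0=0$,

$$\omega_t\le\Gamma^3t\varrho^{t-1}|\chi_0|+2\Gamma^3T^2\epsilon\Omega .$$

It follows that $\Omega\le2\Gamma^3T|\chi_0|$ and

$$|\chi_T|\le\omega_T+|q_T|\le\big(2\Gamma^3T\varrho^{T-1}+6\Gamma^6T^3\epsilon\big)|\chi_0|\le\tfrac12|\chi_0|.$$

Each block thus halves the state and costs at most $\Gamma^{O(1)}$ times the squared norm of its initial state. Summing over the blocks proves the lemma. ∎

We now reduce Theorem 3 to Lemma 2. Put $L=2\gamma(1+\delta)/p$. Every bound written as $L^{O(1)}$ below can be computed from $\gamma,\delta,p$.

**1) Change of coordinates.** Let $P$ and $\widehat K$ be the Riccati solution and the LQR gain of $\widehat\Theta=[\widehat A\ \ \widehat B]$, so that $I\preceq P\preceq\gamma I$. Set

$$\xi=P^{1/2}x,\qquad u=\widehat Kx+(I+\widehat B^\top P\widehat B)^{-1/2}\tilde u .$$

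Write $P^{1/2}\widehat\Theta z=F\xi+G\tilde u$. Completing the square in the Riccati equation gives

$$|F\xi+G\tilde u|^2+|z|^2=|\xi|^2+|\tilde u|^2.\tag{16}$$

Hence $\|G\|\le1$ and $\|F\|\le\rho:=1-1/(2\gamma)$, and the map $(\xi,\tilde u)\mapsto z$ is a contraction. The plant becomes

$$\xi_{t+1}=(F+D_1)\xi_t+(G+D_2)\tilde u_t,\qquad\|[D_1\ D_2]\|_{\mathrm F}\le\sqrt\gamma\,\delta .$$

Split $\xi=a+b$, where $b_0=0$ and $b_{t+1}=Fb_t+G\tilde u_t$. The controller can compute $b$, and hence $a$. With $A_1=F+D_1$,

$$a_{t+1}=A_1a_t+(\mathcal Y\tilde u)_t,\qquad\mathcal Y=\sum_{j\ge0}Z^jY_j,\qquad Y_0=D_2,\quad Y_{j+1}=D_1F^jG .$$

The operator $M=[\,I-ZA_1\ \ -Z\mathcal Y\,]$ has a right inverse of norm at most $\mu=L^{O(1)}$. Indeed, given $f\in\ell^2$, apply Lemma 1 to the true plant with $w=P^{-1/2}f$. This gives $\|z\|\le2\gamma\|f\|$ and $\|\xi\|\le\sqrt\gamma\|z\|$. By (16),

$$|\tilde u_t|\le(1+\sqrt\gamma\delta)|z_t|+|\xi_{t+1}|+|f_{t+1}|.$$

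Also $\|b\|\le2\gamma\|\tilde u\|$, and $M(\xi-b,\tilde u)=f$. Therefore $MM^*\succeq\mu^{-2}I$.

**2) Random compression of the inputs.** Let $S\in\mathbb R^{m\times k}$ have independent entries $\pm k^{-1/2}$ with equal probabilities, and apply $\tilde u_t=Sc_t$. We use the standard estimate for randomized matrix products (cf. [19]),

$$\mathbb E\|X(SS^\top-I)Y^\top\|_{\mathrm F}^2\le\frac2k\|X\|_{\mathrm F}^2\|Y\|_{\mathrm F}^2.\tag{17}$$

It follows entrywise, because $x^\top(gg^\top-I)y$ has mean zero and variance at most $2|x|^2|y|^2$ for a vector $g$ of independent random signs.

Let $M_S=[\,I-ZA_1\ \ -Z\mathcal YS\,]$. Then

$$\|M_SM_S^*-MM^*\|\le\sum_{i,j}\|Y_i(SS^\top-I)Y_j^\top\|_{\mathrm F}.$$

Since $\sum_j\|Y_j\|_{\mathrm F}\le\sqrt\gamma\delta(1+2\gamma)$, inequality (17) bounds the expectation of the right-hand side by $\sqrt{2/k}\,\gamma\delta^2(1+2\gamma)^2$. We can thus choose $k=L^{O(1)}$ such that, with probability at least $1-p/2$,

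$$M_SM_S^*\succeq\tfrac12\mu^{-2}I.\tag{18}$$

Furthermore, $\mathbb E\|XS\|_{\mathrm F}^2=\|X\|_{\mathrm F}^2$ for every $X$. By Markov's inequality, with probability at least $1-p/2$,

$$\|Y_0S\|_{\mathrm F}^2+\sum_{j\ge0}\rho^{-j}\|Y_{j+1}S\|_{\mathrm F}^2\le\frac{2\gamma\delta^2(1+2\gamma)}p.\tag{19}$$

Assume from now on that (18) and (19) hold. This event does not depend on $x_0$.

**3) A system with $k$ inputs.** Let $\sigma=\sqrt\rho$, and store past inputs in $h_t=(\sigma^jc_{t-1-j})_{j\ge0}\in\ell^2$, with $c_l=0$ for $l<0$. Only finitely many entries of $h_t$ are nonzero. The measured state $\chi=(a,h)$ obeys

$$a_{t+1}=A_1a_t+\mathcal Gh_t+Y_0Sc_t,\qquad h_{t+1}=\mathcal A_hh_t+\mathcal B_hc_t.$$

Here $\mathcal Gh=\sum_j\sigma^{-j}Y_{j+1}S\,h[j]$, the operator $\mathcal A_h$ is $\sigma$ times the shift, and $\mathcal B_hc=(c,0,0,\dots)$. Call this system $(\mathcal A,\mathcal B)$. By (19), $\|\mathcal A\|,\|\mathcal B\|\le L^{O(1)}$.

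To construct a right inverse of $\mathcal M(\mathcal A,\mathcal B)$, take $f=(f^a,f^h)$ and put $h^\circ=(I-Z\mathcal A_h)^{-1}f^h$. Use (18) to solve $M_S(a,c)=f^a+Z\mathcal Gh^\circ$, and set

$$h=h^\circ+(I-Z\mathcal A_h)^{-1}Z\mathcal B_hc.$$

Since $\|(I-Z\mathcal A_h)^{-1}\|\le4\gamma$, this right inverse has norm at most $L^{O(1)}$. Lemma 2 therefore applies with $\Gamma=L^{O(1)}$ and gives

$$\|\chi\|^2+\|c\|^2\le\exp(L^{O(1)})|\xi_0|^2.$$

It remains to return to the original cost. We have $\|S\|^2\le\|S\|_{\mathrm F}^2=m$, and $b_t=\sum_j\sigma^{-j}F^jGS\,h_t[j]$ satisfies $|b_t|^2\le2\gamma m|h_t|^2$. By (16),

$$|z_t|^2\le4\gamma m\big(|\chi_t|^2+|c_t|^2\big).$$

Finally, $|\xi_0|^2\le\gamma|x_0|^2\le\gamma V_\infty(x_0;\Theta)$, which proves the theorem. ∎

### D. Proof of Proposition 3

Consider $x_{t+1}=2x_t+b^\top u_t$, where $b\in\mathbb R^m$ is an unknown unit vector and $\hat b=\mathbf e_1$. The input $u=-2bx$ shows that each such model is $5$-cost controllable, and $|b-\hat b|\le2$.

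For a deterministic controller, compute the inputs $u_0,\dots,u_{m-2}$ that it produces when it observes $x_t=2^t$. Choose $b$ orthogonal to all of them. Then $x_{m-1}=2^{m-1}$, which proves the first claim.

For a randomized controller, draw $b$ uniformly from the unit sphere. Construct orthonormal vectors $q_0,\dots,q_{m-1}$ successively so that $u_t\in\operatorname{span}(q_0,\dots,q_t)$ for $t<m$. Each $q_t$ can be chosen as a function of the seed and of $b^\top q_0,\dots,b^\top q_{t-1}$.

Given these quantities, the remaining component of $b$ is uniform on a sphere in the orthogonal complement of $q_0,\dots,q_{t-1}$. The numbers $b^\top q_t$ thus have the law of the coordinates of a uniform unit vector. Let $\beta_t$ be the norm of the projection of $b$ onto the first $\min\{t+1,m\}$ of these vectors. Then $\mathbb E\beta_t^2\le(t+1)/m$.

If $J_\infty$ is finite, then $x_t\to0$, and hence

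$$1=-\sum_{t\ge0}2^{-t-1}b^\top u_t\le\sqrt{J_\infty}\,\beta,\qquad\beta:=\sum_{t\ge0}2^{-t-1}\beta_t .$$

Jensen's inequality gives $\mathbb E\beta^2\le2/m$. By Markov's inequality, $\mathbb P(J_\infty\le m/10)\le1/5$. Averaging over $b$ and using $V_\infty(1;\Theta)\le5$ proves the second claim. ∎
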